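\documentclass[a4paper,10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\mR}{{\mathcal R}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}

\begin{document}

\title{A short proof that limits of insensitive, maximum stable allocations
are proportionally fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study a network whose service rates depend on its queue sizes and lie in a
compact convex set with non-empty interior. Walton showed that if the allocation
policy is insensitive, is maximum stable and has a limit under congestion, then
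that limit is proportionally fair. He also identified the exponential decay rate
of the stationary probabilities. We give a shorter proof of both statements. We
compute the decay rate directly, as a limit of geometric means. Proportional
fairness then follows because a probability cannot exceed one.
\end{abstract}

\section{Introduction}
Picture a network carrying documents along a finite set of routes. A policy looks
at how many documents each route holds and divides the available capacity between
them. How much freedom do we have in choosing this policy?

We would not want queues to build up under a load that the network is able to
carry. A policy that is stable for every load in the interior of the capacity set
is \textit{maximum stable}. Nor would we want to measure the whole distribution
of document sizes before predicting performance. A policy for which mean sizes
determine the stationary queue lengths is \textit{insensitive}. Lastly, if all
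queues grow in fixed proportions, we might ask that the service rates settle
down. A policy that behaves in this way is \textit{limiting}.

\cite{Wa11} proved that these three requests leave no freedom in the limit. When
the queues grow in proportions $n=(n_r:r\in\mR)$, the limiting rates must solve
\begin{equation}\label{pf}
\text{maximize}\quad \sum_{r\in\mR} n_r\log y_r\quad \text{over}\quad y\in\mC,
\end{equation}
where $\mC$ is the compact convex set of feasible rates. The solution is known as
the \textit{proportionally fair} allocation.

Why should a stable network solve an optimization problem? This paper gives a
brief answer. Let $\lambda$ be the limiting rates and $\rho$ the load. Far out in
direction $n$, one more document on route $r$ multiplies the stationary
probability by nearly $\rho_r/\lambda_r$. So that probability changes at
exponential rate $\sum_r n_r\log(\rho_r/\lambda_r)$. This rate cannot be positive
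for any stable load $\rho$, and that is the statement that $\lambda$ solves
\eqref{pf}.

\subsection{Literature review}
The closest work is \cite{Wa11}, whose Theorem 1 is our Theorem \ref{main}. (We
refer throughout to the arXiv version, and we know of no later proof.) Walton
bounds the stationary probability of the state $\lfloor cn\rfloor$ from both
sides. For the upper bound, he expresses a moment generating function through
normalizing constants, applies a Chernoff bound and optimizes its parameter. For
the lower bound, he uses reversibility along a path from
$\lfloor \epsilon cn\rfloor$ to $\lfloor cn\rfloor$. This requires the limiting
rates to be shown positive first, and it gives an inequality with the unknown
lower limit on both sides. He solves this inequality and matches the two bounds.

We owe to that proof the idea of multiplying service rates along a lattice path
near the ray through $n$. Our change is to start the path at the empty state and
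to find the limit of the product exactly. There are then no bounds to match. The
Chernoff bound and its optimization, the cut-off $\epsilon$, the positivity step
and the inequality for the lower limit are all dispensed with.

Earlier, \citet[Theorem 6 and Remark 2]{Ma07} obtained the decay rate for
balanced fairness, a particular insensitive policy, and observed that its limit,
if it has one, is proportionally fair. \cite{Wa09} proved convergence to
proportional fairness for the throughputs of multi-class queueing networks.
\cite{JoLo12} study large deviations under the proportionally fair policy itself.
The theory of insensitivity that we use comes from \cite{Wh85} and \cite{BoPr02}.

Our one analytic tool is Cauchy's theorem on geometric means, which links the
ratio test to the root test. Reading the convergence region of a multiple power
series from directional limits of its coefficient ratios is also classical.
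\cite{Ho89} did this for hypergeometric series.

\subsection{Paper Organization}
Sections \ref{sec2} and \ref{sec3} set out the policies and the stochastic model,
following \cite{Wa11}. Section \ref{sec4} recalls the standard product form for
the stationary distribution. Section \ref{sec5} contains the new proof. Section
\ref{sec6}, on which that proof does not depend, shows that the limit need only
exist outside a set of states of density zero.

\section{Allocation Policies}\label{sec2}
Let $\mR$ be a finite set of routes. The \textit{schedulable region}
$\mC\subset\bR_+^\mR$ is compact and convex, and its interior $\mC^\circ$ is
non-empty. In particular, $\mC^\circ$ is dense in $\mC$ and its points have
positive coordinates. An \textit{allocation policy} is a map
$\Lambda:\bZ_+^\mR\to\mC$. It gives route $r$ the rate $\Lambda_r(m)$ when the
document counts are $m=(m_r:r\in\mR)$.

We write $e_r$ for the $r$th unit vector and take integer parts coordinatewise.
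For $y,n\in\bR_+^\mR$ we put
\[
y^n:=\prod_{r\in\mR}y_r^{n_r},
\]
with the conventions $0^0=1$ and $0\log 0=0$. Thus \eqref{pf} asks us to maximize
the continuous function $y\mapsto y^n$ over $\mC$.

\begin{definition}[Proportionally fair policy]\label{def pf}
For $n\in\bR_+^\mR$, the \emph{proportionally fair} allocation $\Lambda^{PF}(n)$
is the solution of \eqref{pf} that vanishes on every route $r$ with $n_r=0$.
\end{definition}

This notion is due to \cite{Ke97}. There is at most one such solution, since the
maximum in \eqref{pf} is finite and the objective is strictly concave in the
coordinates with $n_r>0$.

\begin{definition}[Insensitive allocation policies]\label{def insens}
A policy $\Lambda(\cdot)$ is \emph{insensitive} if
\begin{equation}\label{balance}
\Lambda_r(m)=\frac{\Phi(m-e_r)}{\Phi(m)},\qquad m\in\bZ_+^\mR,\; r\in\mR,
\end{equation}
for some function $\Phi$ that is positive on $\bZ_+^\mR$, is zero elsewhere in
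$\bZ^\mR$ and has $\Phi(0)=1$.
\end{definition}

For such a policy, $\Lambda_r(m)=0$ exactly when $m_r=0$.

\begin{definition}[Limiting allocation policy]\label{def lim}
A policy $\Lambda(\cdot)$ is \emph{limiting} if each non-zero $n\in\bR_+^\mR$ has
a vector $\tilde\Lambda(n)$ such that
\[
\Lambda(cn+O(1))\xrightarrow[c\to\infty]{}\tilde\Lambda(n).
\]
That is, $\Lambda(cn+d_c)\to\tilde\Lambda(n)$ whenever $(d_c)$ is bounded and
$cn+d_c\in\bZ_+^\mR$.\footnote{We may equally let $c$ run over the reals, the
integers or arbitrary sequences tending to infinity. Rounding $c$ moves $cn$ a
bounded distance, and a subsequence on which convergence failed could be filled
out with the states $\lfloor cn\rfloor$. The vector $n=0$ has to be left out,
since there the condition would make $\Lambda(\cdot)$ constant, which no
insensitive policy is.}
\end{definition}

\section{A Stochastic Model}\label{sec3}
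We work with the \textit{stochastic flow level model} of \cite{MaRo98}. The routes
receive documents in independent Poisson streams of rates $\nu_r>0$. A document
on route $r$ consists of a random number of stages, distributed as $L_r\geq1$
with $\bE L_r<\infty$. Stage sizes are exponential with mean $\delta$, and all of
these variables are independent. The documents on a route share its rate equally.
The \textit{traffic intensity}, or load, on route $r$ is
$\rho_r:=\nu_r\delta\,\bE L_r$.

Let $x_{rs}$ count the documents on route $r$ that have $s\geq1$ stages left, so
that $m_r=\sum_s x_{rs}$. Then $x=(x_{rs})$ is a Markov chain on the states
reachable from the empty network. With unit vectors $e_{rs}$ and with $e_{r0}:=0$,
its transition rates are
\begin{align*}
q(x,x+e_{rs})&=\nu_r\bP(L_r=s),\\
q(x,x-e_{rs}+e_{r,s-1})&=\frac{\Lambda_r(m)}{\delta}\,\frac{x_{rs}}{m_r}
\qquad\text{when } x_{rs}>0.
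\end{align*}

\begin{assumption}[Maximum Stable]\label{stable}
The chain is positive recurrent whenever $\rho\in\mC^\circ$. A policy with this
property is called \emph{maximum stable}.
\end{assumption}

\section{Insensitivity}\label{sec4}
When the chain is positive recurrent, let $\pi_\rho$ be the stationary
distribution of the document counts $m$. Under \eqref{balance} it depends on the
traffic only through $\rho$, which explains the name in Definition
\ref{def insens}. The formula is standard \citep{Wh85,BoPr02} and is also the
starting point of Walton's proof.

\begin{proposition}\label{product}
If $\Lambda(\cdot)$ is insensitive and the chain is positive recurrent at load
$\rho$, then $\pi_\rho(0)>0$ and
\begin{equation}\label{ed}
\pi_\rho(m)=\pi_\rho(0)\,\Phi(m)\,\rho^m,\qquad m\in\bZ_+^\mR.
\end{equation}
\end{proposition}

For exponential document sizes, \eqref{ed} is just detailed balance. For
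completeness, we include the usual verification in general.

\begin{proof}
Put $a_{rs}=\nu_r\bP(L_r\geq s)$ and
$w(x)=\Phi(m)\prod_r \big(m_r!\prod_s(\delta a_{rs})^{x_{rs}}/x_{rs}!\big)$.
By \eqref{balance}, $w(x)\,q(x,x-e_{rs}+e_{r,s-1})=w(x-e_{rs})\,a_{rs}$ when
$x_{rs}>0$. The balance equation for $w$ at $x$ therefore reads
\begin{multline*}
w(x)\sum_r\nu_r+\sum_{r,s:\,x_{rs}>0}w(x-e_{rs})\,a_{rs}\\
=w(x)\sum_r a_{r1}
+\sum_{r,s:\,x_{rs}>0}w(x-e_{rs})\big(\nu_r\bP(L_r=s)+a_{r,s+1}\big),
\end{multline*}
and it holds term by term. The chain is irreducible, as every state leads to the
empty one, so $w$ is a multiple of its stationary distribution. Since
$\sum_s\delta a_{rs}=\rho_r$, the multinomial theorem shows that the states with
counts $m$ have total $w$-mass $\Phi(m)\rho^m$.
\end{proof}

\section{The main result}\label{sec5}
We shall use Cauchy's theorem on geometric means: \textit{if $b_j>0$ and
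$b_j\to b\in[0,\infty)$, then $(b_1b_2\cdots b_k)^{1/k}\to b$.} This is Ces\`aro
averaging of the numbers $\log b_j$, and the case $b=0$ is included.

\begin{theorem}[\citealp{Wa11}]\label{main}
Let $\Lambda(\cdot)$ be an insensitive, maximum stable, limiting allocation
policy, and let $n\in\bR_+^\mR$ be non-zero. Then
\begin{equation}\label{limit}
\Lambda(cn+O(1))\xrightarrow[c\to\infty]{}\Lambda^{PF}(n),
\end{equation}
and, for every $\rho\in\mC^\circ$,\footnote{By Proposition \ref{product},
\eqref{ldp} also holds at $n=0$, where both sides are zero.}
\begin{equation}\label{ldp}
\lim_{c\to\infty}\frac1c\log\pi_\rho(\lfloor cn\rfloor)
=-\max_{y\in\mC}\;\sum_{r\in\mR}n_r\log\frac{y_r}{\rho_r}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\lambda=\tilde\Lambda(n)$ and $\mS=\{r:n_r>0\}$. As the limit of
$\Lambda(\lfloor cn\rfloor)$, the vector $\lambda$ lies in $\mC$ and vanishes
outside $\mS$.

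Fill the empty network by adding the $j$th document of route $r\in\mS$ at time
$j/n_r$, breaking ties in any order. The state at time $c$ is then
$\lfloor cn\rfloor$. Let $m^{r,j}$ be the state just after the $j$th document of
route $r$ is added. It is within $1$ of $(j/n_r)\,n$ in every coordinate, so
$\Lambda_r(m^{r,j})\to\lambda_r$ as $j\to\infty$.

Take any $\rho\in\mC^\circ$. By \eqref{balance} and \eqref{ed}, adding that
document divides $\pi_\rho$ by $\Lambda_r(m^{r,j})/\rho_r$. Hence
\begin{equation}\label{telescope}
\frac{\pi_\rho(0)}{\pi_\rho(\lfloor cn\rfloor)}
=\prod_{r\in\mS}\;\prod_{j=1}^{\lfloor cn_r\rfloor}\frac{\Lambda_r(m^{r,j})}{\rho_r}.
\end{equation}
Taking $c$th roots and applying Cauchy's theorem on each route, we obtain
\begin{equation}\label{root}
\pi_\rho(\lfloor cn\rfloor)^{-1/c}\xrightarrow[c\to\infty]{}\frac{\lambda^n}{\rho^n}.
\end{equation}
A probability is at most $1$, so the left side is at least $1$. Thus
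$\lambda^n\geq\rho^n$ for every $\rho\in\mC^\circ$ and, by continuity, for every
$\rho\in\mC$. So $\lambda=\Lambda^{PF}(n)$, which is \eqref{limit}. In particular
$\lambda^n>0$, and taking logarithms in \eqref{root} gives \eqref{ldp}.
\end{proof}

\section{A weaker limit assumption}\label{sec6}
Theorem \ref{main} supposes that a limit exists. How much of this do we need?
\citet[Section 6]{Wa11} shows that \eqref{limit} can fail without it. He takes a
policy satisfying the theorem and scales down its rates whenever the total number
of documents is a power of two. The result is still insensitive and maximum
stable, but it has no limit.

Such rare exceptions do not affect the conclusion we drew from \eqref{telescope}.
Fix a non-zero $n\in\bR_+^\mR$, and let $T_c$ be the set of $m\in\bZ_+^\mR$ with
$\|m-tn\|_\infty\leq1$ for some $t\in[0,c]$. We say that $\Lambda(\cdot)$
\textit{converges in density} to $\lambda$ in direction $n$ if, for each
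$\epsilon>0$,
\[
\#\{m\in T_c:\|\Lambda(m)-\lambda\|_\infty>\epsilon\}=o(c)
\qquad\text{as } c\to\infty.
\]
Walton's example has this property, since it alters only $O(\log c)$ states of
$T_c$.

\begin{proposition}\label{density}
Suppose that an insensitive, maximum stable policy converges in density to
$\lambda$ in a direction $n\neq0$. Then $\lambda=\Lambda^{PF}(n)$, and
\eqref{ldp} holds at this $n$ for every $\rho\in\mC^\circ$.
\end{proposition}

\begin{proof}
Define $\mS$ and $m^{r,j}$ as before. The set $T_c$ contains at least
$c\max_r n_r$ states of the form $\lfloor tn\rfloor$, so $\lambda$ is the limit of
$\Lambda(\lfloor tn\rfloor)$ along some sequence of values of $t$. Hence $\lambda$
lies in $\mC$ and vanishes outside $\mS$. Let
\[
G(c)=\prod_{r\in\mS}\prod_{j=1}^{\lfloor cn_r\rfloor}\Lambda_r(m^{r,j})^{1/c}.
\]
The states in this product are distinct members of $T_c$. So all but $o(c)$ of
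the rates $\Lambda_r(m^{r,j})$ are at most $\lambda_r+\epsilon$, and the others
are bounded because $\mC$ is. Letting $\epsilon\to0$ gives
$\limsup G(c)\leq\lambda^n$.

Identity \eqref{telescope} did not use the existence of a limit. For each
$\rho\in\mC^\circ$ it gives
\begin{equation}\label{G}
\pi_\rho(\lfloor cn\rfloor)^{-1/c}=(1+o(1))\,G(c)/\rho^n,
\end{equation}
and so $\liminf G(c)\geq\rho^n$. Therefore
\[
\max_{y\in\mC}y^n\leq\liminf_{c\to\infty}G(c)\leq\limsup_{c\to\infty}G(c)
\leq\lambda^n\leq\max_{y\in\mC}y^n .
\]
Equality holds throughout. Thus $\lambda=\Lambda^{PF}(n)$, and \eqref{ldp} follows
from \eqref{G}.
\end{proof}

\end{document}
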